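# Trading Dimension for Consistency in Ranking: Convex Surrogates Beat Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the best level of consistency for the mean average precision loss on $r$ items depends on the dimension $d$ of the surrogate. Struminsky, Lacoste-Julien and Osokin analyzed an inconsistent quadratic surrogate with $d=r$ and a consistent one with $d=r(r+1)/2$. We determine the trade-off between these two ends up to logarithmic factors. With the best score subspace, their surrogate has level about $\sqrt{r\log r/d}$. Least squares with arbitrary targets and an arbitrary predictor has level about $\sqrt{r/d}$. General convex surrogates are quadratically better: their optimal level is about $r/d$, and we attain it with a polynomially large calibration function. Least squares thus has the optimal order of dimension for exact consistency, but not for approximate consistency.

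## 1 Introduction

The dimension of a surrogate loss is the number of real-valued functions that have to be learned. For ranking $r$ items under the mean average precision (mAP) loss, consistency makes this number large. Sorting $r$ scores trained with a convex loss is never consistent [3, 4]. A consistent convex surrogate needs dimension of order $r^2$ [18], and least squares attains this order [19, 14].

Struminsky et al. [20], building on Osokin et al. [16], measure an inconsistent surrogate by its *level*, the excess task risk that can remain after the surrogate has been minimized. They compare two score subspaces for mAP, of dimensions $r$ and $r(r+1)/2$. We ask what happens between them: how much consistency does each additional dimension buy, and is a quadratic surrogate the best way to use it?

**Contributions.** We prove the following bounds on the best level in dimension $r\le d\le c_0r^2$, where $c_0>0$ is an absolute constant. Constant factors are omitted.

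| Family of surrogates | Lower bound | Upper bound |
|---|---|---|
| Quadratic surrogate of [20], any subspace | $\min\{1,\sqrt{(r/d)\log(r^2/d)}\}$ | $\sqrt{(r/d)\log r}$ |
| Least squares, any targets and predictor | $\sqrt{r/d}\,/\log^5 r$ | $\sqrt{r/d}$ |
| Any convex loss and predictor | $r/d$ | $(r/d)\log(2d/r)$ |

The upper bound in the second row is a standard random projection argument. To our knowledge, the other five bounds are new.

Sections 2 and 3 describe the setting. Section 4 states the results and explains the proofs, which appear in full in the appendix. Section 5 discusses related work.

## 2 Notation and Preliminaries

A label $y\in\{0,1\}^r\setminus\{0\}$ marks the relevant items. A ranking $\sigma$ puts item $i$ at position $\sigma(i)$. The loss matrix is $L(\sigma,y)=1-\mathrm{AP}(\sigma,y)$, where

$$\mathrm{AP}(\sigma,y)=\frac1{|y|}\sum_{i\le j}\frac{y_iy_j}{\max(\sigma(i),\sigma(j))}=\langle M_\sigma,U_y\rangle .$$

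Here $U_y=yy^\top/|y|$ and

$$M_\sigma=\sum_{s=1}^r\beta_s\,\frac{z_sz_s^\top+\operatorname{diag}(z_s)}2,\qquad \beta_s=\frac1{s(s+1)}\ \ (s<r),\qquad \beta_r=\frac1r, \tag{1}$$

with $z_s$ the indicator of the top $s$ items of $\sigma$. The matrix multiplying $\beta_s$ is positive semidefinite with trace $s$.

Functions of $y$ are extended linearly to measures $q$ on labels, which defines $U_q$ and $\mathrm{AP}(\sigma,q)$. We put $\mathrm{OPT}(q)=\max_\sigma \mathrm{AP}(\sigma,q)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Note that $\|U_y\|=1$ and $\|M_\sigma\|\le C\sqrt{\log r}$.

## 3 Calibration Functions and Levels

A *surrogate of dimension $d$* consists of losses $\Phi(\cdot,y):\mathbb R^d\to\mathbb R$, convex and bounded from below, and a map $\mathrm{pred}$ from $\mathbb R^d$ to rankings. For a distribution $q$, the excess risks are

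$$\delta\phi(\theta,q)=\Phi(\theta,q)-\inf_{\theta'}\Phi(\theta',q),\qquad \delta\ell(\theta,q)=\mathrm{OPT}(q)-\mathrm{AP}(\mathrm{pred}(\theta),q).$$

As in [16, 20], the *calibration function* is $H(\varepsilon)=\inf\{\delta\phi(\theta,q):\delta\ell(\theta,q)\ge\varepsilon\}$. The *level* of the surrogate is $\inf\{\varepsilon:H(\varepsilon)>0\}$.

We take the infimum of the level over three families of surrogates of dimension at most $d$.

- For $\eta_{\rm quad}(d)$, the loss is $\frac1{2\,r!}\|f+L(:,y)\|^2$, the scores $f$ range over a subspace $\mathcal F\subseteq\mathbb R^{r!}$, and the prediction is $\arg\max_\sigma f_\sigma$. This is the setting of [20].
- For $\eta_{\rm ls}(d)$, the loss is $\|\theta-g(y)\|^2$, with arbitrary targets $g$ and an arbitrary predictor. This includes the estimators of [6, 14, 19].
- For $\eta_{\rm cvx}(d)$, all surrogates are allowed.

In an orthonormal basis of $\mathcal F$, the first loss is a least-squares loss up to scaling and a term independent of $f$. Hence $\eta_{\rm cvx}\le\eta_{\rm ls}\le\eta_{\rm quad}$.

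## 4 Optimal Levels in a Given Dimension

Throughout, $r\le d\le c_0r^2$ for a sufficiently small absolute constant $c_0$. In particular, $r\ge1/c_0$ is large.

### 4.1 Quadratic Surrogates

**Theorem 1 (Best score subspace).**
$$c\min\Big\{1,\sqrt{\tfrac rd\log\tfrac{r^2}d}\Big\}\le\eta_{\rm quad}(d)\le C\sqrt{\tfrac rd\log r}.$$

For the lower bound, we place one binary decision at each dyadic scale near the top of the ranking. Labels that barely affect those decisions then cancel everything the subspace sees of them. The proof is in Appendix B.

**Remark.** For $r^{-1/3}\le\eta\le c$, the smallest subspace of level $\eta$ has dimension $\Theta(r\log r/\eta^2)$. In particular, no subspace of dimension $O(r\log r)$ has a vanishing level.

Targets outside the row space of $L$ remove the factor $\sqrt{\log r}$, but they cannot improve the exponent.

**Theorem 2 (Best least-squares surrogate).**
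$$\frac{c}{\log^5r}\sqrt{\frac rd}\le\eta_{\rm ls}(d)\le C\sqrt{\frac rd}.$$

The difficulty is that $g$ can be any function of $y$. We extract from it a rank-$d$ approximation of the kernel $\langle x_1,x_3\rangle\langle x_2,x_4\rangle$ and make the approximation multilinear at a polylogarithmic cost. We then analyze the resulting tensor. The proof is in Appendix C.

**Remark.** The lower bound uses only that $\delta\phi(\cdot,q)$ depends on $q$ through $d$ linear statistics. It therefore covers every loss of the form $\Omega(\theta)-\langle\theta,g(y)\rangle$, including negative log-likelihoods of exponential families.

### 4.2 General Convex Surrogates

**Theorem 3 (Best convex surrogate).**
$$c\,\frac rd\le\eta_{\rm cvx}(d)\le C\,\frac rd\log\frac{2d}r.$$
*More precisely, for each $\eta\in[1/r,1]$ there is a differentiable convex surrogate of dimension at most $C(r/\eta)\log(e/\eta)$ with*
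$$H(\varepsilon)\ge \frac{c\,(\varepsilon-\eta)_+^2}{r^2\log r}. \tag{2}$$
*Its conditional minimizers lie in a ball of radius $C$, on which its gradients have norm at most $C$.*

The construction estimates $U_q$ in two stages. The first measures the diagonal blocks of $U_q$ in a random frame. Because $U_q$ is positive semidefinite, these blocks reveal a small subspace outside which $U_q$ has small operator norm. The second stage measures the part of $U_q$ involving that subspace. Its targets depend smoothly on the first stage, so a small weight makes the combined loss jointly convex. The lower bound follows from the Borsuk–Ulam theorem. Both proofs are in Appendix D.

**Remark.** For $d=r^{1+\alpha}$ with $0<\alpha<1$, the best least-squares level is $r^{-\alpha/2+o(1)}$ and the best convex level is $r^{-\alpha+o(1)}$. By (2), this gain does not require exponentially accurate optimization, the danger pointed out in [16].

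## 5 Discussion

**Related works.** The impossibility results for mAP in [3, 18] concern exact consistency and give no rate in $d$. Lower-dimensional surrogates under low-noise assumptions are studied in [1, 15, 19], and Agarwal and Agarwal [1] already use nonlinear statistics, namely quantiles, for this purpose. The closest distribution-free result that we know is due to M. Zhang [22]. It gives a least-squares surrogate of level $\eta$ and dimension $O(s/\eta^2)$ for the Jaccard loss on $s$ labels, and leaves approximate-dimension lower bounds open. Such upper bounds belong to the theory of approximate rank [2].

Several ingredients come from approximation theory and coding. The hiding argument in Theorem 1 adapts one from compressed sensing [7], and the rate $\sqrt{r/d}$ appears in Gelfand widths of Schatten classes [11]. Antipodal lower bounds for nonlinear widths are classical [8]. Novak [13] showed that adaptive measurements can help on nonsymmetric convex sets. Our frame in Lemma 7 is a robust real analogue of a subspace design [9], and our second stage uses low-rank matrix sensing [5].

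**Conclusion.** Up to logarithms, level $\eta$ for mAP costs $r/\eta^2$ dimensions with least squares and $r/\eta$ with a general convex loss, until these quantities reach order $r^2$.

**Future work.** The logarithmic gaps in the table remain open. Our constants are large, and we do not claim efficient prediction. The predictor in Theorem 3 maximizes scores that are nonlinear in $\theta$, and we do not know whether linear scores can attain its rate. For the subspace built in Theorem 1, we bound the level but not the growth of the calibration function.

## References

[1] A. Agarwal, S. Agarwal. On consistent surrogate risk minimization and property elicitation. COLT, 2015.

[2] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.

[3] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NIPS, 2012.

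[4] C. Calauzènes, N. Usunier. On ranking via sorting by estimated expected utility. NeurIPS, 2020.

[5] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

[6] C. Ciliberto, A. Rudi, L. Rosasco. A consistent regularization approach for structured prediction. NIPS, 2016.

[7] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc., 2009.

[8] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[9] V. Guruswami, C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.

[10] U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. Duke Math. J., 1993.

[11] A. Hinrichs, J. Prochno, J. Vybíral. Gelfand numbers of embeddings of Schatten classes. Math. Ann., 2021.

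[12] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[13] E. Novak. Optimal recovery and $n$-widths for convex classes of functions. J. Approx. Theory, 1995.

[14] A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. AISTATS, 2019.

[15] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[16] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NIPS, 2017.

[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

[18] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.

[19] H. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. NIPS, 2013.

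[20] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[22] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[23] T. Zhang. Statistical analysis of some multi-category large margin classification methods. JMLR, 2004.

---

# Supplementary Material (Appendix)

**Outline.** Section A collects the cited results and three lemmas. Sections B, C and D prove Theorems 1, 2 and 3.

## A Technical Lemmas

Besides standard Gaussian concentration and net estimates [21], we use the following results. The Gaussian width of a set is $\mathrm w(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}\langle\Gamma,X\rangle$, with $\Gamma$ standard Gaussian.

**(F1) Matrix deviation** [21, Theorem 9.1.1]. For every bounded symmetric set $\mathcal X$ and every $m$, there is a linear map $R$ into $\mathbb R^m$ with $\big|\|RX\|-\|X\|\big|\le C\,\mathrm w(\mathcal X)/\sqrt m$ on $\mathcal X$.

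**(F2) Kashin's theorem** [12]. For even $m$, there is a subspace $\mathcal K_m\subset\mathbb R^m$ of dimension $m/2$ on which $\|x\|_1\ge c_{\rm K}\sqrt m\,\|x\|$, where $c_{\rm K}>0$ is absolute.

**(F3) Grothendieck's inequality, dual form.** A matrix whose rows have norm at most $a$ equals $\sum_l\lambda_lu_lu_l'^{\top}$ for sign vectors $u_l,u_l'$ and coefficients with $\sum_l|\lambda_l|\le2a$.

**(F4) Pisier's inequality** [17, Theorem 2.5]. Let $\mathcal Z$ be a $D$-dimensional normed space and $\gamma$ a standard Gaussian measure. The Hermite projection of $L_2(\gamma;\mathcal Z)$ onto linear functions has norm at most $C\log(2D)$.

**(F5) Iterated noncommutative Khintchine inequality** [10, Section 3]. Suppose a 4-tensor satisfies $\mathbb E\|\mathsf E(\cdot,x_2,\cdot,x_4)\|_*\le S$ for independent standard Gaussian $x_2,x_4$. Then it is a sum of four tensors with nuclear norm at most $CS$ in the flattenings $1|234$, $3|124$, $12|34$ and $14|23$, respectively. A flattening uses the modes before the bar as row indices and the others as column indices.

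For two distributions with midpoint $\bar q$, define
$$\mathrm{gap}(q_+,q_-)=\tfrac12\mathrm{OPT}(q_+)+\tfrac12\mathrm{OPT}(q_-)-\mathrm{OPT}(\bar q).$$

**Lemma 4.** *Suppose that for every $\delta>0$ there are $q_\pm$ and $\theta$ with $\delta\phi(\theta,q_\pm)\le\delta$ and $\mathrm{gap}(q_+,q_-)\ge\varepsilon$. Then the level is at least $\varepsilon$.*

*Proof.* The average of $\delta\ell(\theta,q_+)$ and $\delta\ell(\theta,q_-)$ is at least the gap. Thus $H(\varepsilon)=0$. ∎

**Lemma 5.** *Let $\mathcal X$ be compact, convex and symmetric, and take $R$ from (F1). For every $Y$ there is $g\in\mathbb R^m$ with $\|g\|\le\|Y\|$ and*
$$|\langle X,Y\rangle-\langle RX,g\rangle|\le C\|Y\|\,\mathrm w(\mathcal X)/\sqrt m\qquad(X\in\mathcal X).$$

*Proof.* The minimax theorem gives
$$\min_{\|g\|\le\|Y\|}\max_{X\in\mathcal X}\big[\langle X,Y\rangle-\langle RX,g\rangle\big]\le\|Y\|\max_{X\in\mathcal X}\big(\|X\|-\|RX\|\big).$$
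Apply (F1), and use symmetry for the absolute value. ∎

The symmetric convex hull of $N$ points of norm at most $a$ has width at most $a\sqrt{2\log 2N}$. Let $M_\sigma^{\le k}$ be the sum of the first $k$ terms of (1). The symmetric convex hull of these matrices, over all $\sigma$, therefore has width at most
$$\sum_{s\le k}\beta_s\,s\sqrt{2\log\big(2\tbinom rs\big)}\le C\sqrt{k\log(er/k)}. \tag{3}$$

All our lower bounds use labels of the following form. Fix $\kappa$ *sure* items and $n$ disjoint *pairs* $\{p^+,p^-\}$ of further items. For $\xi\in\{\pm1\}^n$, the label $y(\xi)$ consists of the sure items and the items $p^{\xi_p}$. A ranking is *standard* if it lists the sure items, then the paired items, then the rest. For a standard ranking and $1\le s<2n$, define $v_s\in\{0,\pm1\}^n$ by
$$v_s(p)=[\sigma(p^+)\le\kappa+s]-[\sigma(p^-)\le\kappa+s].$$

**Lemma 6.** *Let $\xi$ be random with mean zero.*

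*(a) Some optimal ranking is standard.*

*(b) Up to a term depending only on $\kappa$ and $n$, the expected AP of a standard ranking is*
$$\sum_{s=1}^{2n-1}\omega_s\,\mathbb E\langle v_s,\xi\rangle^2,\qquad\omega_s=\frac1{8(\kappa+n)(\kappa+s)(\kappa+s+1)}.$$

*(c) Suppose the pairs form groups, with equal signs within a group and uncorrelated signs across groups. Then a standard ranking is optimal if it lists one whole side of each group in nonincreasing order of size, followed by the opposite sides in nondecreasing order of size.*

*Proof.* An adjacent swap that raises a sure item, or lowers an item that is never relevant, cannot decrease AP. This proves (a).

By (1), a prefix with $N$ relevant items contributes $N(N+1)/(2|y|)$ times its weight $\beta$. For the prefix of length $\kappa+s$, we have $N=\kappa+(s+\langle v_s,\xi\rangle)/2$. The other prefixes contribute constants. Taking expectations proves (b).

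In (c), $\mathbb E\langle v_s,\xi\rangle^2$ is the sum of the squared group sums of $v_s$. The absolute value of each group sum is at most the group size, and these absolute values add up to at most $\min(s,2n-s)$. By convexity, filling the largest groups first is optimal. The stated ranking does so for every $s$. ∎

## B Proof of Theorem 1

### B.1 Lower bound

Form $n=\lfloor r/2\rfloor$ pairs, and let $D$ have columns $e_{p^+}-e_{p^-}$. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with zero diagonal. The conditional minimizer $-P_{\mathcal F}Lq$ is an affine function of $U_q$ with values in $\mathcal F$. Hence there is a subspace $V\subseteq\mathcal S$ of dimension at most $d$ with this property: $q$ and $q'$ share their minimizer whenever $U_q-U_{q'}=DXD^\top$ with $X\in\mathcal S$ orthogonal to $V$.

**The signal.** Put $K=\lfloor\frac12\log_2(r^2/d)\rfloor$. For each scale $k=1,\dots,K$, choose groups $A_k,B_k$ of $2^k$ pairs each, all disjoint. Their items form a set $T$ with $|T|\le8r/\sqrt d$.

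Define a distribution $\mu_\rho$ as follows. Draw $k$ uniformly, and draw mean-zero signs $\alpha,\alpha'$ with $\mathbb E\alpha\alpha'=\rho$. The label contains all items of the earlier scales, side $\alpha$ of $A_k$ and side $\alpha'$ of $B_k$. Its size is $n_k\ge2^{k+1}$. With $a_k,b_k$ the indicators of the groups,
$$U_{\mu_\rho}=U_{\mu_0}+\rho DXD^\top,\qquad X=\frac1K\sum_k\frac{a_kb_k^\top+b_ka_k^\top}{4n_k},\qquad\|X\|^2\le\frac1K.$$

Permute the pairs and flip their sides at random in this construction. The entries of $X$ above the diagonal become uncorrelated with equal variances, so $\mathbb E\|P_VX\|^2\le d/(K\binom n2)$. Fix an outcome satisfying this bound, and name the sides accordingly. For a small constant $c_1$, set
$$\rho=c_1\min\{1,\sqrt{Kr/d}\},\qquad W=\rho P_VX .$$
Then $\|W\|\le Cc_1/\sqrt r$.

**Cancelling the visible part.** Order the pairs by decreasing row norm in $W$, so that row $p$ has norm at most $\|W\|/\sqrt p$. For $1\le j\le\lceil\log_2n\rceil$, put $m_j=\min(2^j,n)$. Let $Y_j$ be the $m_j\times m_j$ matrix that keeps the entries $W_{pp'}$ with $p'<p$ and $2^{j-1}<p\le m_j$. Then $W=\sum_j(Y_j+Y_j^\top)$. By (F3), $Y_j$ is a combination of sign matrices $uu'^\top$ with total absolute weight at most $C\|W\|/\sqrt{m_j}$.

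For $x\in[-1,1]^{m_j}$, draw independent signs with mean vector $x$ and multiply them all by one uniform sign. Let $\pi_x$ be the law of the resulting label on the first $m_j$ pairs, with no sure items. The signed measure
$$8m_j\big(\pi_{(u+u')/2}-\pi_{(u-u')/2}\big)$$
has total mass zero. Its matrix $U$ is $DX'D^\top$, where $X'$ is the off-diagonal part of $uu'^\top+u'u^\top$. Summing these measures gives $\nu=\sum_j\nu_j$ of total mass zero with $U_\nu=DWD^\top$. Here $\nu_j$ is supported on labels of size $m_j$, and
$$\|\nu_j\|_1\le Cc_1\sqrt{m_j/r}. \tag{4}$$

Choose $c_1$ so that $\|\nu\|_1\le1/2$. Let $\pi$ be $|\nu|$ plus mass $1/2-\|\nu\|_1$ on the label with all items relevant. Then
$$q_\pm=\tfrac12\mu_{\pm\rho}+\pi\mp\tfrac12\nu$$
are distributions. They share their minimizer, because $U_{q_+}-U_{q_-}=\rho D(X-P_VX)D^\top$.

**The gap.** Let $\sigma$ be optimal for $\bar q$. Form $\sigma_\pm$ by moving $T$ to the top and keeping the order of the other items. Within $T$, list the scales in increasing order, with scale $k$ arranged as $A_k^+,B_k^\pm,B_k^\mp,A_k^-$.

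By Lemma 6(c), both rankings are optimal at every scale of $\mu_0$. At scale $k$ we have $\omega_s\ge c8^{-k}$. The products of the two group sums of $v_s$ all have sign $\pm$ or vanish, and their total has absolute value at least $8^k/2$. Hence
$$\mathrm{AP}(\sigma_\pm,\mu_{\pm\rho})\ge\mathrm{AP}(\sigma,\mu_0)+c\rho .$$

For any label, the position of the $l$-th relevant item increases by at most $|T|$. The precision there drops by at most $|T|/(l+|T|)\le(|T|/l)^{3/4}$. A label of size $m$ thus loses at most $\min\{1,4(|T|/m)^{3/4}\}$ in AP. Summing against (4) gives
$$\mathrm{gap}(q_+,q_-)\ge c\rho-Cc_1\sqrt{|T|/r}.$$
Now $\rho\ge c_1\sqrt{r/d}$, whereas $\sqrt{|T|/r}\le\sqrt8\,c_0^{1/4}\sqrt{r/d}$. For small $c_0$ the gap is at least $c\rho/2$, and Lemma 4 applies. ∎

### B.2 Upper bound

Let $\mathcal M=\operatorname{span}\{I-M_\sigma\}$ and $m=\lfloor d/2\rfloor$. The symmetric convex hull of the matrices $P_{\mathcal M}U_y$ has width at most $C\sqrt r$. Apply Lemma 5 to it with $Y=M_\sigma-M_{\rm id}\in\mathcal M$. Writing $a(y)=RP_{\mathcal M}U_y$, we obtain vectors $g(\sigma)$ with
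$$|\mathrm{AP}(\sigma,y)-\mathrm{AP}(\mathrm{id},y)-\langle g(\sigma),a(y)\rangle|\le\delta:=C\sqrt{r\log r/d}. \tag{5}$$
It remains to realize this approximation by an orthogonal projection.

Since $L(\sigma,y)=\langle I-M_\sigma,U_y\rangle$, each coordinate of $a$ lies in the row space of $L$. A basis of rows contains at most $r^2$ rankings, and relabeling the items maps it to another basis. A random relabeling meets a given set of at most $r^4$ rankings with probability at most $r^6/r!<1$. We can therefore choose $m$ disjoint bases.

Write $a_l(y)=w_l^\top L(:,y)$ with $w_l$ supported on the $l$-th basis. Let the columns of $F_0$ be the nonzero positive and negative parts of the vectors $w_l$, normalized to unit length. These are at most $d$ nonnegative columns with disjoint supports. Call the rankings in their supports *anchors*. There is a matrix $F_1$ with $(-F_1F_0^\top L)(\sigma,y)=\langle g(\sigma),a(y)\rangle$.

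Take $\mathcal F=\operatorname{span}(F_0+tF_1)$ for small $t>0$. Below, $O(t)$ may depend on $F_0,F_1$ and $r$, but not on $q$. The conditional minimizer is $f^*=(F_0+tF_1)(-F_0^\top Lq+O(t))$. With $c_*$ the smallest nonzero squared entry of $F_0$,
$$f^*_\sigma\le-c_*(Lq)_\sigma+O(t)\ \text{ for anchors},\qquad f^*_\sigma=t\big(\langle g(\sigma),a(q)\rangle+O(t)\big)\ \text{ otherwise}.$$

If $\delta\phi$ is below a positive threshold independent of $q$, the predicted ranking maximizes $f^*$ to within $t^2$. If it is an anchor, its risk is $O(t)$. Otherwise, by (5), it is within $2\delta+O(t)$ of the best non-anchor.

Finally, put $h=\lceil\sqrt r\rceil$. Since $h!>r^4$, every ranking becomes a non-anchor after some permutation of its last $h$ items. This changes AP by at most $h/(r-h)\le C\delta$. For small $t$, the level is therefore at most $C\delta$. ∎

## C Proof of Theorem 2

For the upper bound, apply Lemma 5 to the symmetric convex hull of the $M_\sigma$, with $Y=U_y$. By (3), $\langle RM_\sigma,g(y)\rangle$ approximates $\mathrm{AP}(\sigma,y)$ within $C\sqrt{r/d}$. Regress on $g(y)$ and predict $\arg\max_\sigma\langle RM_\sigma,\theta\rangle$.

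For the lower bound, fix a least-squares surrogate with targets $g$ and level $\eta$.

**Step 1: from the level to estimation.** Let $K$ be a large absolute constant chosen below. Let $n$ be the largest even integer with $(3K+4)n\le r$. Choosing $c_0$ small ensures $n\ge K^2$ and $d\le n^2/32$.

Use $Kn$ sure items and $(K+2)n$ pairs, with signs $\xi=(a,b,\zeta)$ of lengths $n,n,Kn$. The vector $\zeta$ is always uniform and independent of the rest. For $x_1,x_2\in\mathcal K_n\cap[-1,1]^n$, define $q_{x_1,x_2}$ by drawing the coordinates of $(a,b)$ independently with means $(x_1,x_2)$ and multiplying them all by one uniform sign. Set
$$g^\circ(x_1,x_2)=g(q_{x_1,x_2})-g(q_{x_1,-x_2}).$$
We claim that for every distribution of $(x_1,x_2)$,
$$\mathbb E\,g^\circ(x_1,x_2)=0\quad\Longrightarrow\quad\|X\|_{\rm op}\le C\eta n,\qquad\text{where }X=\mathbb E\,x_1x_2^\top. \tag{6}$$

Let $z'$ be the sign vector of a top right singular vector of $X$, and let $z$ be that of $Xz'$. Applying (F2) twice gives $z^\top Xz'\ge c_{\rm K}^2n\|X\|_{\rm op}$. Under $q_0$, let $(a,b)$ be uniform on the four points $(\pm z,\pm z')$. Put
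$$q_\pm=(1-1/K)\,q_0+(1/K)\,\mathbb E\,q_{x_1,\pm x_2}.$$
These distributions share their minimizer. They also have equal OPT, because flipping the pairs of the second block exchanges them.

Take a standard optimal ranking for $\bar q$, and let $u_s,w_s$ be the first two blocks of $v_s$. Let $\mathbb E_s$ average over $s$ with weights proportional to $\omega_s$. All $\omega_s$ are within absolute constant factors of $(Kn)^{-3}$, so Lemmas 4 and 6 give
$$\eta\ge\mathrm{gap}(q_+,q_-)\ge\frac{c}{K^3n^2}\,\big|\mathbb E_s\,u_s^\top Xw_s\big|. \tag{7}$$

Under $\bar q$, every standard ranking satisfies
$$\big|\mathbb E\langle v_s,\xi\rangle^2-\langle u_s,z\rangle^2-\langle w_s,z'\rangle^2\big|\le3n^2/K.$$
Consider the ranking that puts the sides $z,z'$ first among the paired items and their opposites last. It has $(u_s,w_s)=(z,z')$ for all but $4n$ values of $s$. Comparing with it, the optimal ranking satisfies $\mathbb E_s[n-|\langle u_s,z\rangle|]\le Cn/K$, and similarly for $w_s$.

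Let the sign vector $u$ record which side of each pair of the first block comes first. Then $u_s$ agrees with $u$ on its support, so
$$\|u_s-u\|^2\le n-|\langle u_s,z\rangle|,\qquad\min_\pm\|u_s\mp z\|^2\le2\big(n-|\langle u_s,z\rangle|\big).$$
Thus $\mathbb E_s\|u_s\mp z\|\le C\sqrt{n/K}$ for one sign independent of $s$, and the same holds for $w_s$ and $z'$. Consequently,
$$\big|\mathbb E_s\,u_s^\top Xw_s\big|\ge\big(c_{\rm K}^2-C/\sqrt K\big)\,n\|X\|_{\rm op}.$$
Fix $K$ large. Then (7) proves (6).

**Step 2: linearization.** Both $g^\circ$ and $x_1x_2^\top$ are odd in $x_2$, so (6) extends to signed measures of total variation one. By the Hahn–Banach theorem, for all $x_3,x_4\in\mathcal K_n$ there is $\psi(x_3,x_4)\in\mathbb R^d$ with
$$|\langle x_1,x_3\rangle\langle x_2,x_4\rangle-\langle g^\circ(x_1,x_2),\psi(x_3,x_4)\rangle|\le C\eta n\|x_3\|\|x_4\|$$
for all $x_1,x_2\in\mathcal K_n\cap[-1,1]^n$. Take the solution of least norm. It is measurable and bounded by a multiple of $\|x_3\|\|x_4\|$.

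Let $\varphi$ agree with $g^\circ$ when $\|x_1\|_\infty=\|x_2\|_\infty=1$ and be positively homogeneous in each argument. On $\mathcal K_n^4$, the error $\mathsf E=\langle x_1,x_3\rangle\langle x_2,x_4\rangle-\langle\varphi,\psi\rangle$ satisfies
$$|\mathsf E(x_1,x_2,x_3,x_4)|\le S\,h(x_1,x_2)\,h'(x_3,x_4). \tag{8}$$
Here $h,h'$ have unit $L_2$ norm under the standard Gaussian measure on $\mathcal K_n^2$, and $S=C\eta n^2\log r$, since $\mathbb E\|x_1\|_\infty^2\le C\log r$.

The functions $\mathsf E(x_1,x_2,\cdot,\cdot)$ span a space of dimension at most $d+n^2$. Give it the norm $\inf\{t:|f|\le th'\}$, and apply (F4) in $x_1$ and then in $x_2$. This replaces $\varphi$ by its bilinear part. It preserves (8), with a new $h$ and with $S$ multiplied by $C\log^2r$. Do the same with the roles of $(x_1,x_2)$ and $(x_3,x_4)$ exchanged.

We obtain a tensor $\mathsf E=\mathsf I-\mathsf T$ satisfying (8) with $S=C\eta n^2\log^5r$. In the flattening $12|34$, $\mathsf I$ is the identity and $\mathsf T$ has rank at most $d$.

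**Step 3: Gaussian couplings.** By (8) and Cauchy–Schwarz, $\mathbb E|\mathsf E|\le S$ whenever $(x_1,x_2)$ and $(x_3,x_4)$ are each standard Gaussian, however they are coupled.

First, let $x_3,x_4$ copy the components of $x_1,x_2$ in a subspace and be independent elsewhere. This gives
$$|\operatorname{tr}\mathsf E|\le S\quad\text{after restricting all four modes to that subspace}, \tag{9}$$
where the trace refers to $12|34$.

Next, take $x_1,x_2,x_4$ independent and $x_3=Ox_1$, with $O$ the orthogonal matrix maximizing $\operatorname{tr}(\mathsf E(\cdot,x_2,\cdot,x_4)O)$. This gives $\mathbb E\|\mathsf E(\cdot,x_2,\cdot,x_4)\|_*\le S$. The same holds with modes 3 and 4 exchanged. By (F5),
$$\mathsf E=\mathsf R_1+\mathsf R_2+\mathsf A+\mathsf C=\mathsf R_3+\mathsf R_4+\mathsf A'+\mathsf B. \tag{10}$$
Each term has nuclear norm at most $CS$ in one flattening. For the $\mathsf R_i$, that flattening isolates one mode. It is $12|34$ for $\mathsf A$ and $\mathsf A'$, $13|24$ for $\mathsf B$, and $14|23$ for $\mathsf C$.

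**Step 4: different flattenings are nearly orthogonal.** The singular value decomposition writes each term of (10) as $S'\,\mathbb E[P\otimes Q]$, with $S'\le CS$ and random unit-norm factors $P,Q$. To each $\mathsf R_i$, with $P$ its vector factor, attach the matrix $\mathbb E PP^\top$. To each of the other four terms attach $\mathbb E PP^\top$, $\mathbb E P^\top P$, $\mathbb E QQ^\top$ and $\mathbb E Q^\top Q$. These are 20 positive semidefinite matrices of trace one.

Restrict all tensors, in all modes, to the orthogonal complement of the eigenvectors of these matrices with eigenvalue above $80/n$. This subspace has dimension at least $n/4$. Put $\tau=CS/\sqrt n$ with $C$ large.

The singular values of $\mathsf R_i$ that survive are at most $80S'/n$, so $\|\mathsf R_i\|\le\tau$. Now take two terms with different two-by-two flattenings. Up to transposes and a factor at most $CS^2$, their inner product is $\mathbb E\operatorname{tr}(P_1P_2Q_1Q_2)$, where the restricted factors $(P_1,Q_1)$ and $(P_2,Q_2)$ are independent. We have
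$$\mathbb E\|P_1P_2\|^2=\operatorname{tr}\big(\mathbb E[P_1^\top P_1]\,\mathbb E[P_2P_2^\top]\big)\le80/n,$$
and the same bound holds for $Q_1Q_2$. By Cauchy–Schwarz, the inner product has absolute value at most $\tau^2$.

Taking the inner product of (10) with $\mathsf C$ gives $\|\mathsf C\|^2\le3\tau^2+4\tau\|\mathsf C\|$. Hence $\|\mathsf C\|\le5\tau$ and $\|\mathsf E-\mathsf A\|\le7\tau$.

Let $\Pi$ be the orthogonal projection onto the range of the restricted $\mathsf T$. By (9),
$$\frac{n^2}{16}-S\le\operatorname{tr}\mathsf T=\operatorname{tr}\big(\Pi(\mathsf I-\mathsf E)\big)\le d+CS+7\tau\sqrt d .$$
Since $n\le d\le n^2/32$, we get $S\ge cn^2\sqrt{n/d}$. Therefore $\eta\ge c\sqrt{r/d}/\log^5r$. ∎

## D Proof of Theorem 3

### D.1 Two-stage estimation

**Lemma 7.** *For every $1\le b\le r$, there are an integer $t\le Cb$ and matrices $G_1,\dots,G_J\in\mathbb R^{r\times b}$, with $N:=Jb\le Cr$ and $\sum_jG_jG_j^\top=I$, that have the following property. If $0\preceq B_j\preceq I$ and $\sum_j\operatorname{tr}B_j\le N/400$, then $\sum_jG_jB_jG_j^\top$ has fewer than $t$ eigenvalues above $1/4$.*

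*Proof.* Take $N/r$ and $t/b$ bounded but sufficiently large. Let $\Gamma$ be a standard Gaussian $r\times N$ matrix. With probability at least $3/4$, its singular values lie in $[\sqrt N/2,2\sqrt N]$. Let the $G_j$ be the column blocks of $G=(\Gamma\Gamma^\top)^{-1/2}\Gamma$. We may assume $t\le r$, since otherwise the property is trivial.

Consider $V\in\mathbb R^{r\times t}$ with $\|V\|_{\rm op}\le1$. Consider also block-diagonal $Z$, with $b\times b$ blocks, such that $\|Z\|_{\rm op}\le1$ and $\|Z\|^2\le N/400$. The function $\|V^\top\Gamma Z\|$ is 1-Lipschitz in $\Gamma$ and has mean at most $\sqrt{tN}/20$. It exceeds $\sqrt{tN}/10$ with probability at most $e^{-tN/800}$.

The two sets of matrices have $1/40$-nets in operator norm of sizes at most $81^{rt}$ and $81^{Nb}$. By our choice of $N$ and $t$, the bound holds on both nets with probability at least $3/4$. Passing from the nets to the full sets adds at most $\frac{2}{40}\sqrt t\,\|\Gamma\|_{\rm op}\le\sqrt{tN}/10$. So for some $\Gamma$, we have $\|V^\top\Gamma Z\|\le\sqrt{tN}/5$ for all $V,Z$.

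Take $Z=\operatorname{diag}(B_j^{1/2})$, and let $V$ contain the top $t$ left singular vectors of $\Gamma Z$. The $t$-th singular value of $\Gamma Z$ is then at most $\sqrt N/5$, and that of $GZ$ is at most $2/5<1/2$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. It acts on symmetric matrices through their eigenvalues. Put $\lambda=3200/N$ and $a(U)=(G_j^\top UG_j)_{j\le J}$. For a tuple $\theta_1=(A_j)_{j\le J}$ of symmetric $b\times b$ matrices, define
$$B_j=\chi(A_j/\lambda),\qquad Q=\sum_jG_jB_jG_j^\top,\qquad\Pi=\chi(Q),$$
$$Z(\theta_1,U)=U-(I-\Pi)U(I-\Pi).$$

**Lemma 8.** *Let $U\succeq0$ have trace one, and suppose $\|\theta_1-a(U)\|\le\lambda/8$. Then $Z=Z(\theta_1,U)$ has rank at most $2t$, and $\|U-Z\|_{\rm op}\le6400/b$.*

*Proof.* Write $U_j=G_j^\top UG_j$. By Weyl's inequality, $\operatorname{tr}B_j$ is at most the number of eigenvalues of $U_j$ above $\lambda/8$. Since $\sum_j\operatorname{tr}U_j=1$, we get $\sum_j\operatorname{tr}B_j\le8/\lambda=N/400$. Lemma 7 gives $\operatorname{rank}\Pi<t$, so $Z=\Pi U+(I-\Pi)U\Pi$ has rank at most $2t$.

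Put $W_j=I-B_j$. By the choice of $\chi$,
$$(I-\Pi)^2\preceq2(I-Q)=2\sum_jG_jW_jG_j^\top,\qquad0\preceq W_j^{1/2}U_jW_j^{1/2}\preceq(\lambda/2+\lambda/8)I.$$
Using $\|YY^\top\|_{\rm op}=\|Y^\top Y\|_{\rm op}$ twice,
$$\|U-Z\|_{\rm op}=\|U^{1/2}(I-\Pi)^2U^{1/2}\|_{\rm op}\le2\sum_j\|W_j^{1/2}U_jW_j^{1/2}\|_{\rm op}\le2J\lambda=\frac{6400}b .\qquad∎$$

### D.2 Upper bound

Put $\Lambda=\log(e/\eta)$ and $b=\lceil25600\Lambda/\eta\rceil$. If $b>r$, least squares with target $U_y$ and predictor $\arg\max_\sigma\langle M_\sigma,\theta\rangle$ already has the stated properties. So assume $b\le r$.

**The loss.** Split $M_\sigma=M'_\sigma+M''_\sigma$, where $M'_\sigma=M_\sigma^{\le\lfloor\eta r\rfloor}$. By (1), $M''_\sigma\succeq0$ and $\operatorname{tr}M''_\sigma\le\Lambda$. Both parts have norm at most $C\sqrt{\log r}$.

Lemma 5 and (3) provide a map $R'$ and targets $g(y)$ in dimension $O(r\Lambda/\eta)$ with
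$$|\langle M'_\sigma,U_y\rangle-\langle R'M'_\sigma,g(y)\rangle|\le\eta/4,\qquad\|g(y)\|\le1,\qquad\|R'M'_\sigma\|\le C\sqrt{\log r}. \tag{11}$$

Unit-norm matrices of rank at most $4t$ form a set of width at most $4\sqrt{tr}$. By (F1), there is a map $R$ into dimension $O(rb)$ with $\frac12\|Y\|\le\|RY\|\le\frac32\|Y\|$ whenever $\operatorname{rank}Y\le4t$. Set $h(\theta_1,y)=RZ(\theta_1,U_y)$. Then $\|h\|\le3$ and $\|a(U_y)\|\le1$.

For $\gamma=c_2/r^2$, with $c_2$ a small constant, define
$$\Phi(\theta,y)=\|\theta_1-a(U_y)\|^2+\gamma\|\theta_2-h(\theta_1,y)\|^2+\|\theta_3-g(y)\|^2+\big(\|\theta_1\|^2+\|\theta_2\|^2-16\big)_+^2 .$$
Its dimension is $O(r\Lambda/\eta)$.

**Convexity.** The first two derivatives of the matrix function $\chi$ are bounded in operator norm, independently of the matrix size. Indeed,
$$\chi(x)=\chi(0)+\int\widehat{\chi'}(\omega)\,\frac{e^{i\omega x}-1}{i\omega}\,d\omega$$
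with $\widehat{\chi'}$ rapidly decreasing, and by Duhamel's formula the $k$-th derivative of $A\mapsto e^{i\omega A}$ has norm at most $|\omega|^k$.

Differentiate along a line with direction $(u_1,u_2,u_3)$. Since $\|G\|_{\rm op}=1$ and $1/\lambda\le Cr$, we have $\|\dot\Pi\|_{\rm op}\le Cr\|u_1\|$ and $\|\ddot\Pi\|_{\rm op}\le Cr^2\|u_1\|^2$. As $U_y$ has rank one, $\dot Z$ and $\ddot Z$ have rank at most three. Hence $\|\dot h\|\le Cr\|u_1\|$ and $\|\ddot h\|\le Cr^2\|u_1\|^2$.

The second term of $\Phi$ has second derivative at least $-2\gamma(\|\theta_2\|+3)\|\ddot h\|$. For small $c_2$, at all but at most two points of the line,
$$\ddot\Phi\ge\Big(2-\frac{\|\theta_2\|+3}5+4\big(\|\theta_2\|^2-16\big)_+\Big)\|u_1\|^2\ge0 .$$
Since $\Phi$ is continuously differentiable, it is convex.

**Calibration.** Fix $q$, and put $U=U_q$ and $\bar h(\theta_1)=RZ(\theta_1,U)$. By linearity of $Z$ in $U$, the risk $\Phi(\theta,q)$ equals, up to a constant,
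$$\|\theta_1-a(U)\|^2+\gamma\|\theta_2-\bar h(\theta_1)\|^2+\gamma\,v(\theta_1)+\|\theta_3-g(q)\|^2+\big(\|\theta_1\|^2+\|\theta_2\|^2-16\big)_+^2,$$
where $v(\theta_1)\in[0,9]$ is the total variance of $h(\theta_1,y)$.

Suppose $\delta\phi=\delta\phi(\theta,q)\le\gamma$. Comparing with the point $(a(U),\bar h(a(U)),g(q))$ gives $\|\theta_1-a(U)\|^2\le10\gamma$. For small $c_2$, Lemma 8 therefore applies, and $\|\theta_1\|\le2$. The last term then vanishes at $(\theta_1,\bar h(\theta_1),g(q))$. Comparing with that point gives
$$\gamma\|\theta_2-\bar h(\theta_1)\|^2+\|\theta_3-g(q)\|^2\le\delta\phi. \tag{12}$$
In particular, minimizers have norm at most $4$. The bound on $\dot h$ shows that gradients are bounded by $C$ on this ball.

Let $\widehat Z$ minimize $\|RY-\theta_2\|$ over matrices $Y$ of rank at most $2t$. By (12), $\|\widehat Z-Z(\theta_1,U)\|\le4\sqrt{\delta\phi/\gamma}$. Predict a ranking that maximizes
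$$\langle R'M'_\sigma,\theta_3\rangle+\langle M''_\sigma,\widehat Z\rangle .$$
By (11), (12) and Lemma 8, this score differs from $\mathrm{AP}(\sigma,q)$ by at most
$$\frac\eta4+\frac{6400\Lambda}b+C\sqrt{\frac{\delta\phi\,\log r}{\gamma}}.$$
Thus $\delta\ell\le\eta+Cr\sqrt{\delta\phi\,\log r}$. After enlarging $C$, this also holds when $\delta\phi>\gamma$, because $\delta\ell\le1$. This proves (2).

To bound $\eta_{\rm cvx}(d)$, take $\eta=C(r/d)\log(2d/r)$. If this value exceeds one, the bound is trivial. ∎

### D.3 Lower bound

Fix a surrogate of dimension $d$ and a number $\delta>0$. The minimal conditional risk is continuous in $q$ [23, Lemma 27], so the sets $\{q:\delta\phi(\theta,q)<\delta\}$ form an open cover of the simplex. A partition of unity, together with convexity of $\Phi$, gives a continuous map $\theta(q)$ with $\delta\phi(\theta(q),q)<\delta$.

**A family of distributions.** Let $n$ be the largest power of two with $5n\le r$, and let $m$ be the smallest power of two with $m\ge8d/n$. Then $m\le160d/r\le n$. Use $n$ sure items and $2n$ pairs. Split the first $n$ pairs into $m$ equal groups, and call the other $n$ pairs *singles*. Let $O$ be an $m\times m$ Hadamard matrix.

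For $x\in[-1,1]^{m\times n}$, define $q_x$ as follows. Draw a uniform index $i\le m$ and a uniform sign $\alpha$. Give group $l$ the sign $\alpha O_{il}$, and give the singles independent signs with means $\alpha x_{ip}$.

Let $u_s\in\mathbb R^m$ list the group sums of $v_s$, and let $w_s$ be the restriction of $v_s$ to the singles. Then
$$\mathbb E\langle v_s,\xi\rangle^2=\|u_s\|^2+\|w_s\|^2+\frac2m\,u_s^\top O^\top xw_s+\frac1m\Big(\|xw_s\|^2-\sum_pw_s(p)^2\|x_{:p}\|^2\Big). \tag{13}$$
Put $\mathcal N(x)=\max_{w\in[-1,1]^n}\|xw\|$. Averaging over random signs shows that $\|x\|\le\mathcal N(x)$. So the last term of (13) has absolute value at most $\mathcal N(x)^2/m$.

**An antipodal pair.** Let $k=mn/4$. In a generic subspace of $\mathbb R^{m\times n}$ of codimension $k$, every nonzero matrix has more than $k$ nonzero entries. Take a point of its unit sphere, divide by its $k$-th largest absolute entry, and clip the entries to $[-1,1]$. The result $\tilde x$ has at least $k$ entries equal to $\pm1$. Some row has at least $n/4$ of them, so $\mathcal N(\tilde x)\ge n/4$.

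For a small constant $\epsilon\le1/4$, set $x=\epsilon n\,\tilde x/\mathcal N(\tilde x)$. This defines an odd continuous map from the sphere to $[-1,1]^{m\times n}$, with $\mathcal N(x)=\epsilon n$. Consider the conditions
$$\theta(q_x)-\theta(q_{-x})=0,\qquad\text{every column of }O^\top x\text{ lies in }\mathcal K_m.$$
These are $d+mn/2\le5mn/8$ odd continuous equations on the sphere of a space of dimension $3mn/4$. By the Borsuk–Ulam theorem, they have a solution $x$.

**The gap.** There are fewer than $4n$ weights $\omega_s$, each of order $n^{-3}$. The term of (13) that is linear in $x$ cancels at the midpoint $\bar q$ of $q_x$ and $q_{-x}$. Hence
$$\mathrm{OPT}(\bar q)\le\mathrm{OPT}(q_0)+C\epsilon^2/m .$$

Choose a sign vector $w$ with $\|xw\|=\epsilon n$. By (F2), $\|O^\top xw\|_1\ge c_{\rm K}m\epsilon n$. Put $u=\operatorname{sign}(O^\top xw)$, and then replace $w$ by $\operatorname{sign}(x^\top Ou)$. The numbers $w_p(x^\top Ou)_p$ are now nonnegative and sum to at least $c_{\rm K}m\epsilon n$.

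Consider the standard ranking that lists, in this order:

1. the sides $u_l$ of the groups;
2. the sides $w_p$ of the singles;
3. the opposite sides of the singles, in the same order;
4. the opposite sides of the groups.

By Lemma 6(c), it is optimal for $q_0$. Each single lies in the support of $w_s$ for exactly $n$ values of $s$, and for those values $u_s=(n/m)u$. The linear term of (13) therefore contributes at least
$$cn^{-3}\cdot\frac2m\cdot\frac nm\cdot n\cdot c_{\rm K}m\epsilon n\ge\frac{c\epsilon}m .$$
Thus $\mathrm{OPT}(q_x)\ge\mathrm{OPT}(q_0)+(c\epsilon-C\epsilon^2)/m$. Using $-w$ gives the same bound for $q_{-x}$.

For a small absolute $\epsilon$, we conclude that $\mathrm{gap}(q_x,q_{-x})\ge c/m\ge cr/d$. This bound does not depend on $\delta$, so Lemma 4 completes the proof. ∎
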